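# Lower Bounds on the Integrality and Duality Gaps of the Parsimonious Loss of Heterozygosity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *Parsimonious Loss of Heterozygosity Problem* (PLOHP) asks for a cheapest explanation of a set of Mendelian inconsistencies by deletions and genotyping errors. Catanzaro, Labbé, and Halldórsson modeled it as a clique partition problem in *LOH graphs*, also known as max point-tolerance graphs. Their integer program is nearly tight in experiments, and their worst example has integrality gap $6/5$. In this article we consider uniform costs: $c_1$ for an error and $c_2$ for a deletion, with $0<c_1\le c_2$. For every such pair, we show that the worst-case integrality gap is at least $1/\ln 2>1.44$ and at most $2$. The lower bound survives the two families of strengthening inequalities introduced with the formulation. We also construct LOH graphs in which the ratio of the clique cover number to the stability number is at least $5/3-\varepsilon$, for any $\varepsilon>0$. The supremum of this ratio was known to lie between $3/2$ and $2$. The exact values of both gaps remain open.

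**Index Terms**—clique partitioning, integrality gap, duality gap, max point-tolerance graph, rectangle piercing, computational biology, loss of heterozygosity.

## 1 Introduction

A deletion removes a segment from one copy of a chromosome. A genotyping array then reports the *Single Nucleotide Polymorphisms* (SNPs) of that segment as homozygous, so the genotype of a child may appear to contradict those of its parents. Such contradictions can be used to locate deletions [1], but they are also produced by genotyping errors. Halldórsson *et al.* [2] proposed to separate the two causes by looking for an explanation of minimum cost. This is the *Parsimonious Loss of Heterozygosity Problem* (PLOHP).

Catanzaro, Labbé, and Halldórsson [3] studied the PLOHP as a clique partition problem in *LOH Graphs* (LOHGs), and gave a polynomial-sized integer program for the case of uniform costs. Its linear relaxation was tight or almost tight in their experiments. They also gave two small examples in which the integer optimum exceeds the linear one, by factors $10/9$ and $6/5$, and they proposed strengthening inequalities. Porretta *et al.* [4] later developed a branch-and-price algorithm. These results raise the question of how much of the observed tightness can be turned into a guarantee.

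A second lower bound for the problem comes from sets of pairwise incompatible sites, i.e., from stable sets. The LOHGs are also called *max point-tolerance graphs* [5] or *hook graphs* [6], and they are the intersection graphs of rectangles that touch a diagonal line from one side [7]. Their clique cover number is at most twice their stability number [5], [6], [7]. Following Chepoi and Felsner [8], Correa *et al.* [7, Theorem 4] placed the worst ratio of these two numbers, the *duality gap*, between $3/2$ and $2$. Larger ratios are known for wider classes, namely $2-\varepsilon$ for rectangles that cross the diagonal [7] and $5/2-\varepsilon$ for arbitrary rectangles [9]. For LOHGs, to the best of our knowledge, neither $6/5$ nor $3/2$ has been improved.

In this article we improve both. Specifically, we show that the integrality gap is at least $1/\ln 2$ for all uniform costs $0<c_1\le c_2$ (Proposition 6). The relaxation may therefore miss more than 30% of the optimum. We then show that the duality gap is at least $5/3$ (Proposition 9). Finally, we show that the integrality gap never exceeds $2$ for these costs (Proposition 10).

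Both constructions cross a vertical and a horizontal copy of a system of intervals. Crossing copies of a gadget is a device of Asplund and Grünbaum [10], also used in [9]. In a LOHG the copies have to be extended to infinity on one side, and the difficulty lies in controlling the intersections that this creates. The constant $1/\ln 2$ comes from the theorem of de Bruijn and Erdős [11] on the longest arc left by a sequence of points on a circle. Proposition 4 is a discrete, weighted relative of that theorem, and it is also close in spirit to the gap examples of Bienkowski *et al.* [12] for joint replenishment. None of these results is needed in the proofs.

## 2 Notation and problem formulation

A *trio* consists of two parents and a child. As in [3], it is encoded by a string over $\{1,0,X\}$, whose symbols mark the SNPs that exclude, permit, and show evidence of a loss of heterozygosity, respectively. An occurrence $v$ of $X$ defines a *pointed interval* $([l_v,r_v],p_v)$, where $p_v$ is its position and $[l_v,r_v]$ is the maximal substring around it that contains no $1$. The LOHG has a vertex for each occurrence, and $u,v$ are adjacent when
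$$p_u\in[l_v,r_v]\quad\text{and}\quad p_v\in[l_u,r_u].$$

Every finite list of real pointed intervals, repetitions allowed, arises in this way up to an increasing change of coordinates. It suffices to create a SNP for each number in the list and a trio for each $v$, with $X$ at $p_v$, with $0$ on the rest of $[l_v,r_v]$, and with $1$ elsewhere.

Throughout the article we fix costs $0<c_1\le c_2$, a range that includes the cost functions (1) of [3]. The PLOHP asks for a cheapest partition of a LOHG $G$ into cliques, where a single vertex costs $c_1$ and a larger clique costs $c_2$. We write $\mathrm{OPT}(G)$ for the optimum and $\hat{\mathcal C}(G)$ for the set of maximal cliques with at least two vertices. Removing vertices from a clique never increases its cost, so $\mathrm{OPT}(G)$ is the value of the following program.

**Formulation 1** ([3, Formulation 2]).
$$
\begin{aligned}
\min\quad & c_2\sum_{C\in\hat{\mathcal C}(G)}y_C+c_1\sum_{v\in V(G)}x_v\\
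\text{s.t.}\quad & x_v+\sum_{C\in\hat{\mathcal C}(G):\,v\in C}y_C\ge 1 &&\forall\, v\in V(G)\\
& x_v,\ y_C\in\{0,1\} &&\forall\, v\in V(G),\ C\in\hat{\mathcal C}(G).
\end{aligned}
$$

Let $\mathrm{LP}(G)$ be the value obtained when the last constraints are relaxed to $x,y\ge0$. Upper bounds of $1$ would not change this value. The set partitioning model [3, Formulation 1] has the same linear bound: in one direction we enlarge cliques, and in the other we remove overcovered vertices from them. The *integrality gap* is the supremum of $\mathrm{OPT}(G)/\mathrm{LP}(G)$ over all LOHGs.

Two families of strengthening inequalities are introduced in [3, Propositions 6 and 7]. The first imposes $\sum_{C\ni v}y_C\ge1$ on certain vertices. The second bounds a variable $x_v$ from above by a sum of other variables. Every feasible point of the relaxation with $x=0$ satisfies both.

Finally, $\alpha(G)$ is the stability number of $G$ and $\gamma(G)$ is the least number of cliques that cover its vertices. The *fractional clique cover number* $\gamma^*(G)$ is the least total nonnegative weight that can be put on cliques so that each vertex receives weight at least $1$. The *duality gap* is the supremum of $\gamma(G)/\alpha(G)$ over all LOHGs.

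### 2.1 LOH graphs from strips

For a compact interval $I$, possibly a single point, and a real number $h$, define the vertical and horizontal *strips*
$$\mathrm{Ver}(I,h)=I\times[h,\infty),\qquad \mathrm{Hor}(I,h)=[h,\infty)\times I.$$
We call $I$ the *base* and $h$ the *start* of the strip. Two strips of the same orientation meet exactly when their bases do. Moreover,
$$\mathrm{Ver}(I,h)\cap\mathrm{Hor}(I',h')\neq\emptyset\iff h'\le\max I\ \text{ and }\ h\le\max I'.\tag{1}$$

Interval graphs and two-directional ray graphs are LOHGs [3], [5]. The next proposition combines these two facts.

**Proposition 1.** *The intersection graph of a finite family of strips is a LOHG. Its cliques are the sets of strips that have a common point.*

*Proof:* Let $M$ exceed all the numbers that define the strips, and map
$$\mathrm{Ver}([a,b],h)\mapsto([a,2M-h],\,b),\qquad \mathrm{Hor}([a,b],h)\mapsto([h,2M-a],\,2M-b).$$
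Consider two strips with data $a,b,h$ and $a',b',h'$. If they have the same orientation, their images are adjacent exactly when $a'\le b$ and $a\le b'$. Otherwise, their images are adjacent exactly when $h'\le b$ and $h\le b'$. In both cases this is the condition for the strips to meet. The second claim is the Helly property of intervals, applied to each coordinate. □

Thus, for such a graph, $\gamma$ is the least number of points that pierce all the strips, and $\gamma^*$ is its fractional analogue. We now remove the dependence on the costs.

**Proposition 2.** *For every LOHG $G$ there is a LOHG $G'$ such that $\mathrm{OPT}(G')\ge c_2\gamma(G)$ and the relaxation for $G'$ has a feasible point with $x=0$ and cost $c_2\gamma^*(G)$.*

*Proof:* Choose an integer $q\ge2$ with $qc_1\ge c_2$, and repeat every pointed interval $q$ times. In a partition of $G'$, each clique with at least two vertices costs $c_2$ and projects to a clique of $G$. If a vertex of $G$ lies in none of these projections, then its $q$ copies are singletons and together cost at least $c_2$. Hence $\mathrm{OPT}(G')\ge c_2\gamma(G)$.

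The copies of the vertices of a nonempty clique of $G$ all lie in some member of $\hat{\mathcal C}(G')$. Moving the weights of an optimal fractional clique cover to these members gives the required point. □

## 3 The integrality gap of the formulation

In this section we first show that uniform costs in a LOHG can simulate nonuniform costs on a line, provided that a balance condition holds. We then find a family of intervals with a large gap, and finally we enforce the balance condition.

### 3.1 From ranked intervals to LOH graphs

Fix a positive integer $K$. A *ranked family* $\mathcal I$ is a finite family of compact intervals, each with a rank $w(I)\in\{1,\dots,K\}$. A *stabbing* is a finite list of pairs $(\xi,k)\in\mathbb R\times\{0,\dots,K\}$ such that for each $I\in\mathcal I$ some pair has $\xi\in I$ and $k\ge w(I)$. Its cost is the sum of the values $k$. We write $\sigma(\mathcal I)$ for the minimum cost.

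A *fractional stabbing* consists of finitely supported nonnegative measures $\mu_1,\dots,\mu_K$ on $\mathbb R$ such that
$$\sum_{k\ge w(I)}\mu_k(I)\ge1\qquad\forall\, I\in\mathcal I.$$
Its cost is $\sum_k km_k$, where $m_k=\mu_k(\mathbb R)$. We call it *balanced* if $m_k=m_{K-k}$ for $1\le k\le K-1$.

**Proposition 3.** *Suppose that a nonempty ranked family $\mathcal I$ has a balanced fractional stabbing of cost $\Lambda$. Then, for every positive integer $n$, there is a LOHG $G$ with*
$$\frac{\gamma(G)}{\gamma^*(G)}\ge\frac{n}{n+K}\cdot\frac{\sigma(\mathcal I)}{\Lambda}.$$

*Proof:* Rescale the line so that the intervals and the supports of the measures lie in $(0,1)$. Let $G$ be the intersection graph of the strips
$$\mathrm{Ver}\big(i+I,\ i+w(I)\big)\quad\text{and}\quad\mathrm{Hor}\big(j+I,\ j-K+w(I)\big),$$
where $I\in\mathcal I$ and $i,j\in\{1,\dots,n\}$.

Let $S$ be a set of points that pierces the strips. To a point $(\xi,\eta)\in S$ associate
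$$i=\lfloor\xi\rfloor,\qquad j=\lfloor\eta\rfloor,\qquad k=\min\{K,\max\{0,j-i\}\}.$$
If the point lies in a vertical strip made from $I$, then $j-i\ge w(I)$, so $k\ge w(I)$. If it lies in a horizontal strip made from $I$, then $j-i\le K-w(I)$, so $K-k\ge w(I)$.

Hence, for each fixed $i\in\{1,\dots,n\}$, the pairs $(\xi-i,k)$ of the points with $\lfloor\xi\rfloor=i$ form a stabbing. Likewise, for each fixed $j\in\{1,\dots,n\}$, the pairs $(\eta-j,K-k)$ of the points with $\lfloor\eta\rfloor=j$ form a stabbing. A point contributes at most $k+(K-k)=K$ to the total cost of these $2n$ stabbings. Therefore
$$\gamma(G)\ge 2n\,\sigma(\mathcal I)/K.\tag{2}$$

For the fractional cover, set $\mu_0=\mu_K$ and $m_0=m_K$. Now $m_k=m_{K-k}$ for all $0\le k\le K$, which gives $\sum_{k=0}^K m_k=2\Lambda/K$. For each $i\in\{1-K,\dots,n\}$ and each $k\in\{0,\dots,K\}$ with $m_k>0$, put the weight
$$\mu_k(\{\xi\})\,\mu_{K-k}(\{\eta\})/m_k$$
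on the point $(i+\xi,\ i+k+\eta)$, for all $\xi,\eta\in(0,1)$. The weights for a pair $(i,k)$ sum to $m_k$, and their marginals in $\xi$ and $\eta$ are $\mu_k$ and $\mu_{K-k}$.

The vertical strip with base $i+I$ receives $\mu_k(I)$ from the pair $(i,k)$ whenever $k\ge w(I)$. The horizontal strip with base $j+I$ receives $\mu_{K-k}(I)$ from the pair $(j-k,k)$ whenever $K-k\ge w(I)$. Thus every strip receives weight at least $1$, and
$$\gamma^*(G)\le 2(n+K)\Lambda/K.\tag{3}$$
Dividing (2) by (3) gives the claim. □

### 3.2 Rulers

Let $\lambda\in\{1,\dots,K\}$ and let $L\ge0$ be an integer. The *ruler* $\mathcal R(\lambda,L)$ is the following ranked family. For $k=1,\dots,\lambda$, its members of rank $k$ are all the intervals with endpoints in $\{1,\dots,L\}$ that contain exactly $\lambda+k-1$ integers. Set
$$\beta_\lambda=\frac1\lambda+\frac1{\lambda+1}+\dots+\frac1{2\lambda-1},\qquad
\delta(\lambda,k)=\begin{cases}\dfrac{2\lambda-1}{(\lambda+k-1)(\lambda+k)}&\text{if }1\le k<\lambda\\[2mm]0&\text{if }k\ge\lambda.\end{cases}$$
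The sequence $\beta_\lambda$ decreases to $\ln2$. The function $\delta(\lambda,k)$ is non-increasing in $k$, and a telescoping sum gives
$$\sum_{k\ge1}\delta(\lambda,k)=1-\frac1\lambda.\tag{4}$$

**Proposition 4.** *The ruler $\mathcal R(\lambda,L)$ satisfies $\sigma\ge L-\lambda$. It has a fractional stabbing of cost $\beta_\lambda L$ in which, with $N=L/(2\lambda-1)$, we have $m_\lambda=N$ and $m_k=N\delta(\lambda,k)$ for $k\ne\lambda$.*

*Proof:* Consider a stabbing. By rounding positions down and discarding useless pairs, we may assume that all positions lie in $\{1,\dots,L\}$. Let $\xi_1<\dots<\xi_s$ be the positions of the pairs with $k\ge\lambda$. Put $\xi_0=0$, $\xi_{s+1}=L+1$, and $g_i=\xi_{i+1}-\xi_i$.

We have $g_i\le2\lambda-1$, since otherwise an interval of rank $\lambda$ would be missed. If $g_i>\lambda$, then $[\xi_i+1,\xi_{i+1}-1]$ is a member of rank $g_i-\lambda$, so it contains a further pair of at least that cost. The total cost is therefore at least
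$$s\lambda+\sum_{i=0}^{s}(g_i-\lambda)=L+1-\lambda.$$

For the fractional stabbing, give each of the points $1,\dots,L$ the mass $1/(2\lambda-1)$ in $\mu_\lambda$ and the mass
$$\frac1{\lambda+k-1}-\frac1{\lambda+k}$$
in $\mu_k$, for $k<\lambda$. For every $k\le\lambda$, each point then has mass $1/(\lambda+k-1)$ in $\mu_k+\dots+\mu_\lambda$. Hence each interval of rank $k$ receives exactly $1$. Summing these tail masses over $k$ shows that each point costs $\beta_\lambda$. The values $m_k$ are as stated. □

### 3.3 Balancing the rulers

A single ruler has a gap close to $1/\ln2$ when $\lambda$ and $L/\lambda$ are large, but its fractional stabbing is not balanced. Rulers with different values of $\lambda$ can compensate for one another exactly.

**Proposition 5.** *Let $t\ge2$ be an integer and let $K=2t-1$. For arbitrarily large $L$ there is a ranked family with $\sigma\ge L-K^2$ that has a balanced fractional stabbing of cost at most $\beta_tL$.*

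*Proof:* For $\lambda=t,\dots,K$ take the ruler $\mathcal R(\lambda,L_\lambda)$ with $L_\lambda=(2\lambda-1)N_\lambda$, where the nonnegative integers $N_\lambda$ will be chosen below. Place these rulers on disjoint parts of the line and let $L=\sum_\lambda L_\lambda$.

By Proposition 4, their union has $\sigma\ge L-K^2$ and a fractional stabbing of cost $\sum_\lambda\beta_\lambda L_\lambda\le\beta_tL$. With the convention $N_k=0$ for $k<t$, its masses are
$$m_k=N_k+\sum_{\lambda=t}^K N_\lambda\,\delta(\lambda,k).$$
It is therefore balanced exactly when
$$N_k=\sum_{\lambda=t}^K N_\lambda P_{\lambda k}\qquad\forall\, k\in\{t,\dots,K-1\},\tag{5}$$
where $P_{\lambda k}=\delta(\lambda,K-k)-\delta(\lambda,k)$.

For these $k$ we have $1\le K-k<k$, so $P_{\lambda k}\ge0$. By (4), we also have $\sum_{k=t}^{K-1}P_{\lambda k}<1$ for each $\lambda$. Let $P$ be the square matrix with indices $t\le\lambda,k\le K-1$, and let $p$ be the row vector $(P_{Kk})_{t\le k\le K-1}$. Then (5) is solved by $N_K=1$ and
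$$(N_t,\dots,N_{K-1})=p\,(\mathrm{Id}-P)^{-1}=p\,(\mathrm{Id}+P+P^2+\cdots).$$
The series converges because the row sums of $P$ are less than $1$. The first expression shows that the solution is rational, and the second that it is nonnegative. Since (5) is homogeneous, arbitrarily large multiples of this solution are integer solutions. □

For example, when $K=3$ we find $N_3:N_2=3:1$, i.e., $L_3:L_2=5:1$. The ratio obtained from Proposition 3 then tends to $6/(5\beta_3+\beta_2)=24/19$, which already exceeds $6/5$. Letting $K$ grow gives the first main result.

**Proposition 6.** *For all costs $0<c_1\le c_2$ and every $\varepsilon>0$, there is a LOHG $G$ such that*
$$\mathrm{OPT}(G)\ge\Big(\frac1{\ln2}-\varepsilon\Big)\mathrm{LP}(G).$$
*This remains true if the inequalities of [3, Propositions 6 and 7] are added to the relaxation.*

*Proof:* Propositions 3 and 5 give LOHGs with
$$\frac{\gamma}{\gamma^*}\ge\frac{n}{n+K}\cdot\frac{L-K^2}{\beta_tL}.$$
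Choose first $t$, and then $L$ and $n$, so large that the right-hand side exceeds $1/\ln2-\varepsilon$, and apply Proposition 2. The resulting fractional point has $x=0$, so it satisfies the additional inequalities. □

## 4 The duality gap of LOH graphs

In this section we compare clique covers with stable sets. Fix integers $n\ge1$ and $W\ge2$. For $i=1,\dots,n$, *block* $i$ consists of the four vertical strips in Table 1. All four bases contain $i$, so each block is a clique.

| Strip | Base | Start |
|---|---|---|
| $T_i$ | $\{i\}$ | $0$ |
| $A_i$ | $[i-\frac12,\ i]$ | $i-W+\frac34$ |
| $B_i$ | $[i,\ i+\frac12]$ | $i-W+\frac74$ |
| $U_i$ | $[i-\frac12,\ i+\frac34]$ | $i+W-\frac12$ |

TABLE 1. The strips of block $i$.

Let $T_i',A_i',B_i',U_i'$ be the horizontal strips with the same bases and starts. By Proposition 1, the intersection graph $G_{n,W}$ of these $8n$ strips is a LOHG.

We call the strips of types $A$ and $B$ *markers*. We give the *label* $i$ to $A_i$, $B_{i-1}$, $U_i$, and their horizontal counterparts. A marker with label $i$ has start $i-W+\frac34$. Its base contains $i-\frac12$ and ends at $i-\frac12$ or at $i$. Rule (1) gives the following facts, which also hold with the two orientations exchanged:

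- **(a)** $U_i$ and $U_j'$ never meet, since this would require both $j\le i-W+1$ and $i\le j-W+1$.
- **(b)** A vertical marker with label $i$ meets $U_j'$ if and only if $j=i-W$.
- **(c)** A vertical and a horizontal marker meet if their labels differ by at most $W-2$.
- **(d)** $T_i$ meets every horizontal strip whose start is at most $i$.

### 4.1 Stable sets

The next bound rests on a parity argument. Apart from one exceptional case, two successive markers whose labels differ by $d$ leave room for only $d-1$ strips of type $U$.

**Proposition 7.** *The stability number of $G_{n,W}$ satisfies*
$$\alpha(G_{n,W})\le\frac{W}{W-1}(n+W+1)+W+1.$$

*Proof:* Let $S$ be a stable set. By (d), every $T_i$ meets every $T_j'$, so by symmetry we may assume that $S$ contains no $T_j'$. Let $e$ be the largest index with $T_e\in S$, and let $e=0$ if there is none. Blocks $1,\dots,e$ contain at most $e$ members of $S$. Let $S_0$ consist of the other members of $S$, including all the horizontal ones.

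The set $S_0$ contains only markers and strips of type $U$. All their labels exceed $e-W$. This is clear for vertical strips and when $e=0$, and otherwise it follows from (d). The labels thus lie in $(e-W,\,n+1]$, a range of $N=n+1-e+W$ integers. It suffices to prove that
$$|S_0|\le\frac{W}{W-1}N+W+1.\tag{6}$$

Two strips of type $U$ with the same orientation and consecutive labels meet. Hence, for each orientation, any $m$ consecutive labels carry at most $\lceil m/2\rceil$ such strips of $S_0$. If $S_0$ has no marker, then $|S_0|\le N+1$ and (6) holds.

Otherwise, the markers of $S_0$ have distinct labels $i_1<\dots<i_k$, because two markers with the same label meet. A marker with label $i$ forbids the labels $\{i-1,i\}$ for the strips of type $U$ of its own orientation. By (b), it forbids the label $i-W$ for those of the other orientation.

For a given orientation, let $F_s$ be the set forbidden by the $s$-th marker. An integer outside all these sets lies below $F_1$, or above $F_k$, or *between* $F_s$ and $F_{s+1}$ for some $s$, meaning above $F_s$ and below $F_{s+1}$. To see this, consider the largest $s$, if any, for which $F_s$ lies below that integer.

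Fix $s<k$ and put $d=i_{s+1}-i_s$. We count the strips of type $U$ in $S_0$, of both orientations, whose labels lie between $F_s$ and $F_{s+1}$.

1. The two markers have the same orientation. The two ranges contain $\max\{d-2,0\}$ and $d-1$ labels. They carry at most $\lceil(d-2)/2\rceil+\lceil(d-1)/2\rceil=d-1$ strips.
2. The orientations differ and $d\ge W$. The ranges contain $\max\{d-W-1,0\}$ and $d+W-2$ labels. They carry at most $\lceil(d-W-1)/2\rceil+\lceil(d+W-2)/2\rceil=d-1$ strips.
3. The orientations differ and $d<W$. By (c), $d=W-1$. The ranges contain $0$ and $2W-3$ labels, and they carry at most $W-1=d$ strips.

In every case, these strips together with the marker of label $i_{s+1}$ number at most $dW/(W-1)$.

The labels below $F_1$ carry at most $i_1-(e-W)$ strips of type $U$ over the two orientations. The labels above $F_k$ carry at most $(n+1-i_k)+W/2+1$. Adding the first marker and summing over $s$, we obtain
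$$|S_0|\le\frac{W}{W-1}N+\frac W2+2.$$
Since $W\ge2$, this implies (6). □

### 4.2 Clique covers

We now assign prices so that a clique pays at most $6$, while covering the strips of each orientation costs at least $5n$.

**Proposition 8.** *The clique cover number of $G_{n,W}$ is at least $5n/3$.*

*Proof:* For a clique $Q$ of vertical strips, define
$$\pi(Q)=\begin{cases}
0&\text{if }Q=\emptyset\\
1&\text{if }Q=\{T_i\}\text{ for some }i\\
5&\text{if }U_i\in Q\text{ and }Q\not\subseteq\{U_i,A_{i+1}\}\text{ for some }i\\
3&\text{otherwise.}
\end{cases}$$
Define $\pi$ in the same way for horizontal strips. We claim that if a clique of $G_{n,W}$ has vertical part $Q$ and horizontal part $Q'$, then
$$\pi(Q)+\pi(Q')\le6.\tag{7}$$

By symmetry, it suffices to exclude the case $\pi(Q)=5$ and $\pi(Q')\ge3$. In that case $Q$ contains some $U_i$, and $Q'$ contains a strip that is not of type $T$. By (a) and (b), this strip is a marker with label $i+W$, so its start is $i+\frac34$. Every member of $Q$ meets both this marker and $U_i$, so its base contains $i+\frac34$. Only $U_i$, $A_{i+1}$, and $U_{i+1}$ have such a base, and (b) excludes $U_{i+1}$. Thus $\pi(Q)=3$, a contradiction. This proves (7).

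Now consider a cover of the vertical strips by cliques. Every nonempty clique of vertical strips is contained in one of the following sets, listed with the same price as that clique. Here $1\le i\le n$, and strips with index $n+1$ are omitted.

| Inner set | Price | Link | Price |
|---|---|---|---|
| $\{T_i\}$ | 1 | $\mathsf b_i=\{B_i,A_{i+1}\}$ | 3 |
| $\{T_i,A_i,B_i\}$ | 3 | $\mathsf u_i=\{U_i,A_{i+1}\}$ | 3 |
| $\{T_i,A_i,B_i,U_i\}$ | 5 | $\mathsf f_i=\{B_i,U_i,A_{i+1},U_{i+1}\}$ | 5 |

We may therefore assume that the cover uses only these sets, at the listed prices. Two links with the same index can be replaced by $\mathsf f_i$, so we may also assume that it uses at most one link for each $i$. Let $\omega_i\in\{0,\mathsf b,\mathsf u,\mathsf f\}$ be the type of that link, where $0$ means none, and set $\omega_0=0$. The links cover

- $A_i$ exactly when $\omega_{i-1}\ne0$;
- $B_i$ exactly when $\omega_i\in\{\mathsf b,\mathsf f\}$;
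- $U_i$ exactly when $\omega_{i-1}=\mathsf f$ or $\omega_i\in\{\mathsf u,\mathsf f\}$.

The inner sets of block $i$ cost at least $5$ if no link covers $U_i$. They cost at least $3$ if the links miss $A_i$ or $B_i$. They always cost at least $1$, because of $T_i$. Adding the price of link $i$ gives the lower bounds $\kappa(\omega_{i-1},\omega_i)$ in Table 2.

| | $\omega_i=0$ | $\omega_i=\mathsf b$ | $\omega_i=\mathsf u$ | $\omega_i=\mathsf f$ |
|---|---|---|---|---|
| $\omega_{i-1}=0$ | 5 | 8 | 6 | 8 |
| $\omega_{i-1}\in\{\mathsf b,\mathsf u\}$ | 5 | 8 | 6 | 6 |
| $\omega_{i-1}=\mathsf f$ | 3 | 4 | 6 | 6 |

TABLE 2. Lower bounds on the price of the sets with index $i$.

Set $\varphi(0)=0$, $\varphi(\mathsf b)=\varphi(\mathsf u)=1$, and $\varphi(\mathsf f)=2$. Every entry of Table 2 satisfies
$$\kappa(\omega_{i-1},\omega_i)\ge5+\varphi(\omega_i)-\varphi(\omega_{i-1}).$$
Summing over $i$, the cover has price at least $5n+\varphi(\omega_n)\ge5n$. The same bound holds for the horizontal strips. By (7), it follows that $6\gamma(G_{n,W})\ge10n$. □

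The two estimates together give the second main result.

**Proposition 9.** *For every $\varepsilon>0$ there is a LOHG $G$ with $\gamma(G)\ge(5/3-\varepsilon)\,\alpha(G)$.*

*Proof:* Take $n=W^2$. Proposition 7 gives $\alpha(G_{n,W})\le W^2+O(W)$, and Proposition 8 gives $\gamma(G_{n,W})\ge5W^2/3$. Let $W$ tend to infinity. □

## 5 An upper bound on the integrality gap

When $c_1=c_2$, the known inequality $\gamma\le2\alpha$ bounds the integrality gap by $2$. The following randomized form of the staircase argument of Correa *et al.* [7] extends this bound to cheaper genotyping errors.

**Proposition 10.** *For all costs $0<c_1\le c_2$ and every LOHG $G$, we have $\mathrm{OPT}(G)\le2\,\mathrm{LP}(G)$.*

*Proof:* For $a\le b$, the set
$$D(a,b)=\{v:\ l_v\le a\le p_v\le b\le r_v\}$$
is a clique. Every clique $C$ is contained in $D(a_C,b_C)$, where $a_C$ and $b_C$ are the least and the greatest of its points $p_v$.

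Let $(x,y)$ be an optimal point of the relaxation, and let $Y=\sum_Cy_C$. Divide $[0,Y)$ into consecutive half-open segments of lengths $y_C$, in non-decreasing order of $a_C$. Choose $\theta$ uniformly in $[0,1)$. For each point of $\theta+\mathbb Z$ in $[0,Y)$, record the value $a_C$ of its segment. The resulting list has expected length $Y$.

For a vertex $v$, the segments with $a_C\in[l_v,p_v]$ are consecutive and have total length at least $1-x_v$. The list therefore misses $[l_v,p_v]$ with probability at most $x_v$. Build a second list from the values $b_C$ in the same way. It misses $[p_v,r_v]$ with probability at most $x_v$.

Merge the two lists, keeping repetitions, into $s_1\le s_2\le\cdots$, and select the cliques $D(s_i,s_{i+1})$. If neither list fails for $v$, then $l_v\le s_i\le p_v\le s_{i+1}\le r_v$ for some $i$, so $v$ is covered. Declare each uncovered vertex to be an error. The expected cost is at most $2c_2Y+2c_1\sum_vx_v=2\,\mathrm{LP}(G)$. □

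## 6 Conclusion

In this article we examined the two natural lower bounds for the PLOHP. For all uniform costs $0<c_1\le c_2$, the integrality gap of the formulation of [3] lies in $[1/\ln2,\,2]$. The duality gap of the LOHGs lies in $[5/3,\,2]$. Hence no algorithm can guarantee a factor below $1/\ln2$ relative to the linear bound, and no clique cover algorithm can guarantee a factor below $5/3$ relative to the stability number. These are limits of the two bounds, and they do not imply hardness of approximation.

We have not determined either gap exactly. Our analysis covers the two families of inequalities introduced in [3], but not the general clique partitioning inequalities that [3] suggests adapting. Since the fractional points of Section 3 declare no genotyping errors, any inequality that cuts them off must constrain the clique variables even when $x=0$. The rulers offer a simple setting in which to look for such inequalities.
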